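# One descent lemma suffices for decentralized stochastic optimization with channel noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mukherjee and Chakraborty showed that a network with noisy links can solve a smooth non-convex problem with $O(1/\epsilon^2)$ stochastic gradients per node, if each node skips most gradient computations at random. We give a short proof of their main theorem. The usual analysis derives a descent inequality for the network average and a separate recursion for the disagreement between nodes. We obtain both estimates by substitution into one elementary inequality for biased stochastic gradient descent. The proof has explicit constants and removes one term from the original bound. We also examine the iteration threshold in the theorem. It is valid as stated if the hidden constants may depend on the network size. Constants independent of the network size require two further conditions, both used in the original proof, and we show that neither can be dropped.**

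***Index Terms*— Decentralized Optimization, Biased Stochastic Gradients, Non-Convex Optimization, Channel Noise.**

## I. Introduction

We consider $m$ nodes that seek a stationary point of $f=(1/m)\sum_i f_i$, where node $i$ can sample gradients of $f_i$ only and every message between neighbors is corrupted by additive noise. A standard response to such noise is to give the consensus step its own small step-size ([2], [3]). For smooth non-convex functions, the method of [2] needs $O(1/\epsilon^3)$ communication rounds and gradient computations. Mukherjee and Chakraborty [1] reduced the second cost to $O(1/\epsilon^2)$ by letting each node compute a gradient only with a small probability. Their Theorem 1 is the subject of this paper.

The only proof of that theorem known to us is the one in [1]. It follows the scheme used for decentralized stochastic gradient descent (SGD) over noiseless links ([4]–[7]; see [8] for sporadic gradient computation). One proves a descent inequality for the network average and a second recursion for the disagreement. The two are then merged, either by unrolling and summing or through a Lyapunov function, as is done for gradient tracking in [9]. Either way, two recursions have to be derived. In [1], each one also carries its own expansion of the gradient, skipping and channel errors.

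Our contributions are as follows. **(i).** We show that no separate disagreement recursion is needed. The full iteration is itself biased SGD on the squared distance to consensus, started at a minimizer, so the lemma that handles the average also handles the disagreement. **(ii).** We average over time before combining any estimates. The theorem then reduces to four linear inequalities among four numbers (see Table I). **(iii).** We show in what sense the threshold on the number of iterations in [1] is sufficient, and we correct it where it is not.

| Ingredient | [1] | This work |
|---|---|---|
| One-step inequalities to be derived | Two | One |
| Contraction of a lazy weight matrix | Used | Not used |
| Unrolling, geometric series, double sums | Used | Not used |
| Conditions for absorbing error terms | Three: [1, (37), (41), (43)] | One: (22) |

TABLE I: Comparison of the two proofs.

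The tools are known. Lemma 1 is the biased-SGD computation found in Ajalloeian and Stich [10], and we prove it in full. Yuan, Ling and Yin [11] viewed the network average as an inexact gradient iteration. The view of mixing as a gradient step on a quadratic penalty appears in [11] and [12]. Solving coupled inequalities between norms of whole trajectories is the small-gain idea used in [13]; see also [14]. What we add is the arrangement in which one lemma, applied to two functions, yields the whole convergence bound.

**Notation.** For $Z=[z_1,\dots,z_m]\in R^{d\times m}$ we use the *normalized* norm $\|Z\|^2=\frac1m\sum_i\|z_i\|^2$ and its inner product, and we write $\bar z=\frac1m\sum_i z_i$. A vector $z\in R^d$ is identified with $z\mathbf 1_m^T$, which has the same norm. Thus $Z\mapsto\bar z$ is an orthogonal projection. For a random sequence of vectors or matrices, we set

$$[\![Z]\!]^2=\frac1K\sum_{t=0}^{K-1}E\|Z(t)\|^2 .$$

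This is an $L^2$ norm, so it obeys the triangle inequality. We write $\mathcal F_t$ for the history before the random draws of iteration $t$, and $E_t=E[\,\cdot\,|\mathcal F_t]$.

## II. Problem Formulation

### A. The Optimization Problem

The problem is

$$\underset{x\in R^d}{\text{minimize}}\quad f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

At time $t$, node $i$ holds $x_i(t)$. Put $u_i(t)=\nabla f_i(x_i(t))$. The node may request a stochastic gradient $g_i(t)$, for which

$$E_t\,g_i(t)=u_i(t),\qquad E_t\|g_i(t)-u_i(t)\|^2\le\sigma_g^2 .\tag{2}$$

### B. Network Model

**Assumption 1.** The graph is undirected and connected. Its weight matrix $W$ is symmetric and doubly stochastic, with positive diagonal. For $j\neq i$, we have $W_{ij}>0$ exactly when $j$ belongs to the neighbor set $\mathcal N_i$.

By the Perron–Frobenius theorem, the spectral norm $\omega$ of $W-\frac1m\mathbf 1_m\mathbf 1_m^T$ is less than 1. By the definition of $\omega$,

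$$\|YW\|\le\omega\|Y\|\quad\text{whenever }\bar y=0.\tag{3}$$

### C. Communication Noise Model

When node $j$ sends $x_j(t)$, its neighbor $i$ receives $x_j(t)+n_{ji}(t)$, where

$$E_t\,n_{ji}(t)=0,\qquad E_t\|n_{ji}(t)\|^2\le\sigma_c^2 .\tag{4}$$

Given $\mathcal F_t$, the link noises and the gradient errors $g_i(t)-u_i(t)$ are all pairwise uncorrelated. This is the noise model in the form in which it is used in [1, (54)–(59)].

## III. Method and Convergence Result

### A. Algorithm Description

The algorithm of [1] has step-sizes $\eta,c>0$ and a probability $\theta\in(0,1]$. It starts from $x_i(0)=0$. At each time $t$, node $i$ draws $\chi_i(t)\sim Bernoulli(\theta)$, independently of all other sources of randomness, and sets

$$x_i(t+1)=x_i(t)-\eta h_i(t)+c\sum_{j\in\mathcal N_i}W_{ij}\big(x_j(t)+n_{ji}(t)-x_i(t)\big),\qquad h_i(t)=\frac{\chi_i(t)}{\theta}g_i(t).\tag{5}$$

A gradient is computed only when $\chi_i(t)=1$.

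### B. Convergence result for the non-convex case

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

**Assumption 3.** $f\ge f^*$ on $R^d$. We put $\Delta=f(0)-f^*$.

**Assumption 4.** $\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2$ for all $x\in R^d$.

Accuracy is measured by

$$G=\frac1K\sum_{t=0}^{K-1}E\|\nabla f(\bar x(t))\|^2,\qquad D=\frac1{mK}\sum_{t=0}^{K-1}\sum_{i=1}^mE\|x_i(t)-\bar x(t)\|^2 .\tag{6}$$

For constants $\alpha,\beta,\gamma$, the parameters chosen in [1] are

$$\eta=\frac{m^\alpha}{K^{2/3}},\qquad c=\frac{m^\beta}{K^{1/2}},\qquad\theta=\frac{m^\gamma}{K^{1/3}},\tag{7}$$

where $\theta\le1$ is understood. The threshold in [1] is $K_0=\max\{1,K_1,K_2\}$, with

$$K_1=\Big(\frac{36m^{2\alpha-2\beta}L^2}{(1-\omega)^2}+\frac{192m^{2\alpha-2\beta-\gamma}L^2}{1-\omega}\Big)^3,\qquad K_2=\big(8m^{\alpha-\gamma-1}L+8m^\alpha L\big)^3 .\tag{8}$$

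We also define

$$K_3=\max\Big\{m^{2\beta},\ \Big(\frac{36m^{2\alpha-\beta-\gamma}L^2}{1-\omega}\Big)^2\Big\}.\tag{9}$$

**Theorem 1** (cf. [1, Theorem 1])**.** *Under Assumptions 1–4, for every $K\ge K_0$, the iteration (5) with parameters (7) satisfies*

$$\begin{aligned}G\le{}&O\Big(\frac{m^{-\alpha}}{K^{1/3}}\Big)\Delta+O\Big(\frac{m^{2\beta-1-\alpha}}{K^{1/3}}+\frac{m^\beta}{K^{1/2}}\Big)\sigma_c^2+O\Big(\frac{m^{\alpha-\gamma-1}}{K^{1/3}}+\frac{m^{2\alpha-\beta-\gamma}}{K^{1/2}}\Big)\sigma_g^2\\&+O\Big(\frac{m^{\alpha-\gamma-1}+m^{2(\alpha-\beta)}}{K^{1/3}}+\frac{m^{2\alpha-\beta-\gamma}}{K^{1/2}}\Big)\sigma_G^2,\end{aligned}\tag{10}$$

$$D\le O\Big(\frac{m^{2(\alpha-\beta)}}{K^{1/3}}+\frac{m^{2\alpha-\beta-\gamma}}{K^{1/2}}\Big)(G+\sigma_G^2)+O\Big(\frac{m^{2\alpha-\beta-\gamma}}{K^{1/2}}\Big)\sigma_g^2+O\Big(\frac{m^\beta}{K^{1/2}}\Big)\sigma_c^2 .\tag{11}$$

*When also $K\ge K_3$, the hidden constants depend only on $L$ and $\omega$. For the finitely many remaining $K$, they may also depend on $m,\alpha,\beta,\gamma$. The number $N_i=\sum_{t=0}^{K-1}\chi_i(t)$ of gradients computed by node $i$ satisfies*

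$$E N_i=m^\gamma K^{2/3},\qquad Pr\{N_i\le2m^\gamma K^{2/3}\}\ge1-\exp(-2m^{2\gamma}K^{1/3}).\tag{12}$$

*Proof:* See Section IV.

These are the conclusions (14), (15), (19) and (20) of [1], except that the term $O(m^\alpha/K^{2/3})\sigma_G^2$ in [1, (14)] is no longer needed.

The distinction at $K_3$ loses nothing relative to [1]. The proof there assumes $c\le1$ in its Lemma 3 and uses its inequality (43), and these two conditions imply $K\ge K_3$. Section V shows that the distinction cannot be removed.

**Corollary 1.** *For $(\alpha,\beta,\gamma)=(1/3,1/2,-1/3)$ and $K\ge\max\{K_0,K_3\}$,*

$$G+D=O\big((mK)^{-1/3}+(m/K)^{1/2}\big).$$

This follows by substitution, and here $\max\{K_0,K_3\}=O(m)$. Hence, for $\epsilon\le m^{-2}$, one reaches $G,D\le\epsilon$ with $O(1/(m\epsilon^3))$ rounds and an expected $O(1/(m\epsilon^2))$ gradients per node.

## IV. Convergence Analysis

We first state the only lemma, which makes no reference to a network. We then apply it to the objective and to the squared distance to consensus.

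### A. Auxiliary Result

**Lemma 1 (Biased SGD).** *Let $\phi\ge\phi^*$ be a function on a Euclidean space with $\ell$-Lipschitz gradient, and let $0<s\le1/\ell$. Suppose that $z(0)$ is deterministic and*

$$z(t+1)=z(t)-s\big(\nabla\phi(z(t))+r(t)\big)+\xi(t),\tag{13}$$

*where all terms are square integrable, $z(t)$ and $r(t)$ are $\mathcal F_t$-measurable, and $E_t\,\xi(t)=0$. Then*

$$[\![\nabla\phi(z)]\!]^2\le\frac{2(\phi(z(0))-\phi^*)}{sK}+[\![r]\!]^2+\frac\ell s[\![\xi]\!]^2 .\tag{14}$$

*Proof:* See the Appendix.

### B. Proof of Theorem 1

Assume first that $K\ge\max\{K_0,K_3\}$. Then $c\le1$ by (9), and $\eta L\le1$ because $K\ge\max\{1,K_2\}$. Collect all the noise at node $i$ into

$$\xi_i(t)=-\eta\big(h_i(t)-u_i(t)\big)+c\sum_{j\in\mathcal N_i}W_{ij}n_{ji}(t).$$

Let $X,U,\Xi$ be the matrices with columns $x_i,u_i,\xi_i$, and let $Y=X-\bar x$. Since $X-XW=Y-YW$, the update (5) reads

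$$X(t+1)=X(t)-c\big(Y(t)-Y(t)W\big)-\eta U(t)+\Xi(t).\tag{15}$$

The gradients grow at most linearly, so all second moments are finite by induction on $t$. We work with the four numbers

$$G=[\![\nabla f(\bar x)]\!]^2,\qquad D=[\![Y]\!]^2,\qquad S=[\![U]\!]^2,\qquad V=[\![\Xi]\!]^2 .$$

**Step 1: Gradients and noise.** Let $U^\circ$ have columns $\nabla f_i(\bar x)$. Its column average is $\nabla f(\bar x)$, so Assumption 2 gives

$$\|\bar u-\nabla f(\bar x)\|\le\|U-U^\circ\|\le L\|Y\|.\tag{16}$$

By Pythagoras and Assumption 4, $\|U^\circ\|^2\le\|\nabla f(\bar x)\|^2+\sigma_G^2$. Therefore

$$S\le2(G+L^2D+\sigma_G^2).\tag{17}$$

Given $\mathcal F_t$, the errors $h_i-u_i$ and the link noises are centered and pairwise uncorrelated. Hence so are $\xi_1,\dots,\xi_m$. Moreover, $E_t\|h_i-u_i\|^2\le E_t\|h_i\|^2\le(\|u_i\|^2+\sigma_g^2)/\theta$ and $\sum_jW_{ij}^2\le1$. Therefore

$$V\le\frac{\eta^2}\theta(S+\sigma_g^2)+c^2\sigma_c^2,\qquad[\![\bar\xi]\!]^2=\frac Vm.\tag{18}$$

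**Step 2: Lemma 1, twice.** Averaging the columns of (15) gives $\bar x(t+1)=\bar x(t)-\eta\bar u(t)+\bar\xi(t)$. This is (13) with $\phi=f$, $\ell=L$, $s=\eta$ and $r=\bar u-\nabla f(\bar x)$. By (16) and (18),

$$G\le\frac{2\Delta}{\eta K}+L^2D+\frac{LV}{m\eta}.\tag{19}$$

Next take $\phi(X)=\frac12\|X-\bar x\|^2$. Its gradient is $Y$, we may take $\ell=1$, and $\phi(X(0))=\phi^*=0$. Then (15) itself is (13), with $s=c$ and $r=-YW+(\eta/c)U$. By (3) and the convexity of the square, with weights $\omega$ and $1-\omega$,

$$D\le\Big(\omega\sqrt D+\frac\eta c\sqrt S\Big)^2+\frac Vc\le\omega D+\frac{\eta^2S}{(1-\omega)c^2}+\frac Vc.\tag{20}$$

**Step 3: Solving (17)–(20).** Put

$$\begin{gathered}a=\frac{\eta^2}{(1-\omega)^2c^2}=\frac{m^{2(\alpha-\beta)}}{(1-\omega)^2K^{1/3}},\qquad b=\frac{\eta^2}{(1-\omega)c\theta}=\frac{m^{2\alpha-\beta-\gamma}}{(1-\omega)K^{1/2}},\\ q=\frac\eta{m\theta}=\frac{m^{\alpha-\gamma-1}}{K^{1/3}}.\end{gathered}\tag{21}$$

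The thresholds $K_1$, $K_3$ and $K_2$ give $L^2a\le\frac1{36}$, $L^2b\le\frac1{36}$ and $Lq\le\frac18$, respectively. Thus

$$\lambda:=2L^2(a+b)+Lq\le\tfrac19+\tfrac18<\tfrac14 .\tag{22}$$

Inserting (18) into (20) and (19) gives

$$D\le(a+b)S+R,\qquad R:=b\sigma_g^2+\frac{c\sigma_c^2}{1-\omega},\tag{23}$$

$$G\le L^2D+LqS+T,\qquad T:=\frac{2\Delta}{\eta K}+Lq\sigma_g^2+\frac{Lc^2\sigma_c^2}{m\eta}.\tag{24}$$

Consequently $G+L^2D\le\lambda S+2L^2R+T$. Substitute (17) into this inequality and into (23). By (22), in each case the left side reappears on the right with a coefficient of at most $1/2$. Hence

$$G+L^2D\le2T+4L^2R+4\lambda\sigma_G^2,\tag{25}$$

$$D\le4(a+b)(G+\sigma_G^2)+2R.\tag{26}$$

These give (10) and (11), in view of (21) and the identities $1/(\eta K)=m^{-\alpha}/K^{1/3}$ and $c^2/(m\eta)=m^{2\beta-1-\alpha}/K^{1/3}$.

**The gradient count.** Clearly $EN_i=K\theta$. Hoeffding's inequality [15] states that a sum of $K$ independent $[0,1]$-valued variables exceeds its mean by $K\delta$ or more with probability at most $e^{-2K\delta^2}$, for any $\delta>0$. Taking $\delta=\theta$ gives (12).

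**The values $K_0\le K<K_3$.** There are finitely many of these, so it suffices to treat one, with constants $C$ depending on $K,L,m,\alpha,\beta,\gamma$. Put $\sigma^2=\sigma_g^2+\sigma_c^2+\sigma_G^2$ and

$$M_t=E\|\nabla f(\bar x(t))\|^2+L^2E\|Y(t)\|^2 .$$

Step 1 holds at each fixed time and for any step-sizes, so (15) gives $E\|X(t+1)-X(t)\|^2\le C(M_t+\sigma^2)$. Since $\nabla f(\bar x)$ and $Y$ are Lipschitz in $X$, we get $M_{t+1}\le C(M_t+\sigma^2)$, and hence $G+L^2D\le C(M_0+\sigma^2)$.

Now $M_0=\|\nabla f(0)\|^2$. Smoothness gives $f^*\le f(-\nabla f(0)/L)\le f(0)-M_0/(2L)$, so $M_0\le2L\Delta$, which proves (10). Also $M_0\le KG$ by (6), which proves (11). ■

**Remark 1.** The two functions in Step 2 serve different purposes. The penalty viewpoint of [11], [12] would apply Lemma 1 just once, to $\frac1m\sum_if_i(x_i)+\frac c{2\eta}\langle X,X-XW\rangle$, with $s=\eta$ and $\ell=L+2c/\eta$. The channel noise would then contribute a term of order $c^3/\eta^2$, which decays only as $K^{-1/6}$. Treating the average separately avoids this loss and keeps the factor $1/m$ in (19).

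## V. Further Insights on the Threshold

The condition $K\ge K_3$ says exactly that $c\le1$ and $L^2b\le1/36$. Neither inequality follows from $K\ge K_0$. In particular, [1, (43)] does not follow from $K\ge K_0$, although this is asserted there. The next result shows that no other proof can avoid some additional condition.

**Proposition 1.** *Take the exponents of Corollary 1. If $K\ge K_0$ and only one of the conditions $c\le1$ and $L^2b\le1/36$ is imposed, then (10) and (11) cannot both hold with constants independent of $m$. The same is true of [1, (14), (15)].*

*Proof:* Let $d=1$, $f_i(x)=Lx^2/2$ and $W=\frac1m\mathbf 1_m\mathbf 1_m^T$. Use exact gradients and independent standard Gaussian link noises. The assumptions hold with $\omega=\Delta=0$ and $\sigma_g=\sigma_c=\sigma_G=1$. Fix either

$$(L,c)=(10^{-2},\,3)\qquad\text{or}\qquad(L,c)=(10^4,\,4\cdot10^{-8}).$$

Set $K=m/c^2$, and let $m\to\infty$ through multiples of 9. This agrees with (7), and gives $\eta\to0$, $\theta\to0$, $\eta^2/\theta=c^2$ and $b=c$. The first pair violates only $c\le1$, and the second violates only $L^2b\le1/36$.

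In both cases $K_1$ stays bounded and $K_2/K\to512L^3c^2<1$, so $K\ge K_0$ for large $m$. All the coefficients in (10) and (11) stay bounded, as does $m^\alpha/K^{2/3}$. Constants independent of $m$ would therefore keep $G$, and then $D$, bounded.

On the other hand, (15) gives $Y(t+1)=(1-c-\eta L)Y(t)+\Xi(t)-\bar\xi(t)$. With $D_t=E\|Y(t)\|^2$, it follows that

$$D_{t+1}=(1-c-\eta L)^2D_t+\Big(1-\frac1m\Big)\Big[(c^2-\eta^2)L^2E\|X(t)\|^2+\frac{c^2(m-1)}{m^2}\Big].$$

Thus $D_1=c^2(m-1)^2/m^3$. Since $E\|X(t)\|^2\ge D_t$, for large $m$ we also have $D_{t+1}\ge\kappa_mD_t$, where

$$\kappa_m=(1-c-\eta L)^2+(1-1/m)(c^2-\eta^2)L^2\longrightarrow(1-c)^2+L^2c^2 .$$

This limit exceeds 4 for the first pair and equals $(1+c)^2>1$ for the second. Hence $D\ge\kappa_m^{K-2}D_1/K\to\infty$, a contradiction. ■

The complexity conclusions of [1] are unaffected, because $K_3=O(m)$ in Corollary 1.

## VI. Conclusion and Future Work

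The convergence theorem of [1] follows from one inequality for biased SGD, applied to the objective and to the squared distance to consensus. The argument gives the explicit bounds (25)–(26) and a threshold under which the constants do not depend on the network size. It would be interesting to know whether a third application of Lemma 1, to the tracking error, shortens the analysis of gradient tracking over noisy links.

## Appendix

### A. Proof of the auxiliary result

*Proof of Lemma 1:* Write $p=\nabla\phi(z(t))$ and $r=r(t)$. Apply the smoothness bound $\phi(z+v)\le\phi(z)+\langle\nabla\phi(z),v\rangle+\frac\ell2\|v\|^2$ to (13). Since $E_t\,\xi(t)=0$ and $\ell s\le1$,

$$\begin{aligned}E_t\,\phi(z(t+1))-\phi(z(t))&\le-s\langle p,p+r\rangle+\frac s2\|p+r\|^2+\frac\ell2E_t\|\xi(t)\|^2\\&=-\frac s2\|p\|^2+\frac s2\|r\|^2+\frac\ell2E_t\|\xi(t)\|^2 .\end{aligned}$$

Take expectations and sum over $0\le t<K$. The left side telescopes to at least $\phi^*-\phi(z(0))$. Multiplying by $2/(sK)$ and rearranging gives (14). ■
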